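\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bn}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Tight oracle lower bounds for bilinear finite sums\\ with bound constraints}
\author{Claude}
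\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic proximal alternating method SPRING has complexity $\cO(n+\sqrt n L\Delta/\epsilon^2)$ on regularized sums of $n$ non-convex $L$-smooth functions with initial gap $\Delta$. The known matching lower bounds use intricate losses, whereas the method is applied to low-degree polynomials with simple constraints. We show that, in the worst case, even a bilinear loss on a known cube is as hard as the general problem. For every $n\ge1$ and $\epsilon^2<L\Delta/4$, every randomized algorithm needs $\Omega(n+\sqrt nL\Delta/\epsilon^2)$ component gradients on such problems, in dimension $\widetilde\cO((L\Delta/\epsilon^2)^2)$. Accuracy is measured by the Euclidean norm of the gradient map with parameters at most $1/L$. The same bound holds for quadratics on the non-negative orthant. The case $n=1$ shows that the dimension-free rate $\epsilon^{-7/4}$ for functions with Lipschitz Hessian does not extend to bound constraints in this measure, even if the Hessian is constant. We also prove a tight $\epsilon^{-2}$ bound for normalized rank-one non-negative factorization of a signed matrix, when the output must be nearly as good as the starting point.
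\end{abstract}

\section{Introduction}

Many models in imaging and data analysis combine a very simple loss with very simple constraints. In matrix factorization and blind deconvolution, the data term is a polynomial in two blocks of variables, and the variables are non-negative or lie in a box. Driggs, Tang, Liang, Davies and Sch\"onlieb \cite{spring} designed SPRING for such models. They observed that its complexity is optimal by setting the regularizers to zero and appealing to lower bounds for general smooth finite sums.

That argument leaves room for faster methods on the intended applications, because the hard losses in those lower bounds are far from polynomial. There are also reasons to expect faster methods. Without constraints, a Lipschitz Hessian improves the complexity from $\epsilon^{-2}$ to $\epsilon^{-7/4}$ \cite{lilin}. A quadratic that is bounded below is convex, and then $\cO(\sqrt{L\Delta}/\epsilon)$ gradients suffice \cite{kimfessler}. With constraints, inertia helps considerably in experiments \cite{ipalm,spring}, and \cite[Section~5]{spring} proposes accelerating SPRING in this way.

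We prove that no worst-case acceleration is possible, already for polynomials of degree two. Bound constraints supply all the non-linearity that a hard instance needs.

\subsection{Quadratic losses with bound constraints}

We consider the two-block problem
\begin{equation}\label{eq:problem}
\min_{z=(x,y)}\ \Phi(z):=J(x)+F(x,y)+R(y),\qquad F=\frac1n\sum_{i=1}^nF_i,
\end{equation}
under the following assumptions:
\begin{enumerate}[label=(\textbf{A.\arabic*}),leftmargin=3.75em]
\item each $\nabla F_i$ is $L$-Lipschitz continuous in $z$;
\item $\Phi(0)-\inf\Phi\le\Delta$.
\end{enumerate}
Our lower bounds concern two small subclasses.
\begin{enumerate}[leftmargin=3.75em]
\item[(\textbf{B})] \emph{Bilinear loss on a cube.} Here $F_i(x,y)=x^\top A_iy+\ip{b_i}{x}+\ip{c_i}{y}$, and $J,R$ are the indicator functions of $[0,D]^{d_x}$ and $[0,D]^{d_y}$.
\item[(\textbf{N})] \emph{Quadratic loss on the orthant.} Each $F_i$ is a polynomial of degree at most two, and $J,R$ are the indicator functions of $\{x\ge0\}$ and $\{y\ge0\}$.
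\end{enumerate}

\paragraph{The generalized gradient map.}
One step of PALM \cite{palm} sends $z=(x,y)$ to $z^+=(x^+,y^+)$, where
\[
x^+=\prox_{\gamma_1J}\big(x-\gamma_1\nabla_xF(x,y)\big),\qquad
y^+=\prox_{\gamma_2R}\big(y-\gamma_2\nabla_yF(x^+,y)\big).
\]
We measure criticality by the Euclidean norm of
\begin{equation}\label{eq:gmap}
\cG_{\gamma_1,\gamma_2}(z):=\big((x-x^+)/\gamma_1,\ (y-y^+)/\gamma_2\big),\qquad 0<\gamma_1,\gamma_2\le1/L.
\end{equation}
This is the map of \cite{spring}, with $x^+$ in place of the next stochastic iterate so that it depends only on $z$. Some upper limit on the parameters is needed: on a bounded domain, $\cG_{\gamma_1,\gamma_2}(z)\to0$ at every point as $\gamma_1,\gamma_2\to\infty$.

\paragraph{Upper bounds.}
SPRING replaces the partial gradients in PALM by variance-reduced estimates. With the SARAH estimator, \cite[Section~3]{spring} gives the complexity $\cO(\sqrt nL/\epsilon^2)$, suppressing the initial gap and the first full gradient. For tightness in the precise measure \eqref{eq:gmap} we use the following result \cite{spiderboost}. Under (A.1) and (A.2), with convex regularizers, Prox-SpiderBoost uses
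\begin{equation}\label{eq:upper}
\cO\big(n+\sqrt n\,L\Delta/\epsilon^2\big)
\end{equation}
component gradients to return a point whose ordinary proximal gradient map, with parameter $1/(2L)$, has expected norm at most $\epsilon$. The ordinary map evaluates $\nabla_yF$ at $(x,y)$. Since proximal maps of convex functions are non-expansive, \eqref{eq:gmap} with the same parameter is at most twice as large.

\subsection{Randomized first-order algorithms}

In one \emph{call}, an algorithm chooses an index $i$ and a point $z$, feasible or not, and receives $F_i(z)$ and $\nabla F_i(z)$. It knows $n,L,\Delta,\epsilon$, the dimensions and the regularizers. Its choices are arbitrary measurable functions of a random seed and the previous answers.

\begin{definition}\label{def:solve}
An algorithm \emph{solves a class to accuracy $\epsilon$ with $Q$ calls} if, on every instance in the class, it makes at most $Q$ calls and returns $\hat z$ and $\gamma_1,\gamma_2\in(0,1/L]$ such that $\|\cG_{\gamma_1,\gamma_2}(\hat z)\|\le\epsilon$ with probability at least $3/4$.
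\end{definition}

By Markov's inequality, an algorithm with expected cost $Q$ and expected accuracy $\epsilon$ yields one that solves the class to accuracy $8\epsilon$ with $8Q$ calls. Our bounds therefore apply to guarantees in expectation. For quadratics, a component Hessian-vector product costs two calls. In class (B), an exact minimization over one block costs $n$ calls. Thus the model includes inertial methods \cite{ipalm,ispring}, Newton-CG methods, and proximal alternating minimization with exact subproblem solves \cite{pam}.

\subsection{Contributions}

\paragraph{Box constraints.}
Let $\Lambda:=L\Delta/\epsilon^2>4$. Theorem~\ref{thm:box} shows that class (B) requires $\Omega(n+\sqrt n\Lambda)$ calls for every $n\ge1$. The cube has dimension $\cO(\Lambda^2\log\Lambda)$ and a side length determined by the parameters. The bound matches \eqref{eq:upper} up to a universal constant. For $n=1$, it says that projected gradient descent is optimal among all randomized matrix-vector methods for non-convex quadratic programming on a high-dimensional box.

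\paragraph{Non-negativity constraints.}
Theorem~\ref{thm:orthant} gives the same bound for class (N). Theorem~\ref{thm:nmf} treats rank-one non-negative factorization, with normalized factors and a data matrix that may have negative entries. For a single matrix of bounded norm, finding an $\epsilon$-critical pair that is nearly as good as the starting pair takes $\Theta(\epsilon^{-2})$ matrix-vector products in high dimension.

\paragraph{The construction.}
We plant a chain of sparse non-negative vectors $u_0,\dots,u_T$ and link consecutive vectors by a rank-one matrix plus Gaussian noise. In operator norm the noise is larger than the signal. On sparse points of the cube the signal is much larger than the noise. The second fact forces every approximate critical point to contain the whole chain. The first keeps $u_j$ hidden until $\Omega(n)$ calls after $u_{j-1}$ is found, although every call returns some information about every link.

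\subsection{Prior Art}

Carmon, Duchi, Hinder and Sidford \cite{cdhs1} proved the bound $\Omega(L\Delta/\epsilon^2)$ for general smooth functions. The factor $\sqrt n$ was obtained under mean-squared smoothness in \cite{spider,zhougu}. The closest result to ours is due to Peng, Tang and Jia \cite{ptj}, who prove $\Omega(n+\sqrt nL\Delta/\epsilon^2)$ for randomized algorithms and individually smooth components. We share their device of spreading a signal of relative size $n^{-1/2}$ over all components. Their instance, like that of \cite{cdhs1}, hides later links behind gates that vanish identically on an open set. A quadratic has no such gates; this obstacle is discussed in \cite[Section~6.2]{cdhs2}.

Under a Lipschitz Hessian and without constraints, the rate $\epsilon^{-7/4}$ of \cite{lilin} is optimal for randomized methods \cite{zhang}. Zhou's finite-sum lower bounds for approximate local minima \cite{qzhou} use components that differ by quadratics but share a non-quadratic part. For purely quadratic problems, randomized matrix-vector lower bounds are known for eigenvectors and linear regression \cite{ser,bhsw}, where they match the accelerated rates of Krylov methods. We know of no earlier $\epsilon^{-2}$ lower bound for a quadratic on a known convex set, even for $n=1$.

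Newton-CG methods attain rates of type $\epsilon^{-7/4}$ under bound constraints \cite{oneill,xie}. They use scaled optimality conditions with coordinatewise tolerances, so they do not conflict with our results. Computing a KKT point of a box-constrained quadratic program is CLS-complete \cite{fghs}. That result concerns computation with an explicit matrix at exponentially fine accuracy.

Several ideas in our proof come from elsewhere. Spiked matrices and Gaussian conditioning were used for query lower bounds in \cite{ser}. Sparse spikes below the spectral threshold are familiar from sparse PCA \cite{lkz}. A recovery front travelling from a known seed is the mechanism of spatial coupling \cite{kru,barbier}. Comparing a first-order method with a Gaussian channel is the approach of \cite{cmw}, for a fixed number of Lipschitz iterations. To handle arbitrary algorithms and many calls, we combine such a comparison with a description-length argument in the spirit of \cite{dwork}.

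\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $P_X$ for the orthogonal projection onto a subspace $X$, and $N_S(z)$ for the normal cone of a convex set $S$. For a vector divided into blocks of length $d$, $\bn{\cdot}$ is the largest Euclidean norm of a block.

\paragraph{The planted chain.}
Fix
\[
\beta=\tfrac15,\qquad \eta=10^{-3},\qquad \rho=\eta^4/16 .
\]
Given $n\ge1$ and $T\ge2$, let
\[
d=\lceil C_\star nT\log(2nT)\rceil,\qquad k=\rho d,\qquad \theta=\beta\sqrt{d/n},
\]
where $C_\star$ is a sufficiently large universal constant. Let $\cC=[0,k^{-1/2}]^d$ and $\be=k^{-1/2}(1,\dots,1)\in\R^d$. Every $v\in\cC$ satisfies
\begin{equation}\label{eq:mass}
\|v\|^2\le\ip{\be}{v}\le1/\rho .
\end{equation}

Let $u_0,\dots,u_T\in\cC$ have independent coordinates, each equal to $k^{-1/2}$ with probability $\rho$ and to $0$ otherwise. Independently, let $G_{i,j}$ be $d\times d$ matrices with independent standard Gaussian entries, and set
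\[
M_{i,j}=G_{i,j}+\theta\,u_ju_{j-1}^\top\qquad(1\le i\le n,\ 1\le j\le T).
\]
For $z=(z_0,\dots,z_T)\in(\R^d)^{T+1}$ define
\begin{equation}\label{eq:fi}
f_i(z)=\sum_{j=1}^Tz_j^\top\Big(4\eta\,\be\be^\top-\sqrt{n/d}\,M_{i,j}\Big)z_{j-1}
+8\eta\sum_{j=0}^T\ip{\be}{z_j}-\beta\ip{u_0}{z_0}.
\end{equation}
If $x$ collects the even blocks and $y$ the odd blocks, then $f_i$ has the form required in (B). The average $f=\frac1n\sum_if_i$ is given by the same formula with $\sqrt{n/d}\,M_{i,j}$ replaced by
\[
\beta u_ju_{j-1}^\top+W_j,\qquad W_j:=\frac1{\sqrt{nd}}\sum_{i=1}^nG_{i,j}.
\]
The entries of $W_j$ are independent $N(0,1/d)$ variables.

\begin{definition}
A vector $v\in\R^d$ is \emph{aligned} if $v\ne0$ and $\ip{u_T}{v}\ge\|v\|/4$.
\end{definition}

\subsection{Elementary Lemmas}

The first lemma lets us work with subgradients, at the price of the $2n$ calls needed for one exact PALM step.

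\begin{lemma}\label{lem:sub}
If $\nabla F$ is $L$-Lipschitz and $\gamma_1,\gamma_2\le1/L$, then $\dist(0,\partial\Phi(z^+))\le3\|\cG_{\gamma_1,\gamma_2}(z)\|$.
\end{lemma}

\begin{proof}
The optimality conditions of the two proximal steps show that
\[
\cG_{\gamma_1,\gamma_2}(z)+\big(\nabla_xF(z^+)-\nabla_xF(z),\ \nabla_yF(z^+)-\nabla_yF(x^+,y)\big)\in\partial\Phi(z^+).
\]
Each of the two differences has norm at most $L\|z^+-z\|\le\|\cG_{\gamma_1,\gamma_2}(z)\|$.
\end{proof}

The next two lemmas are proved in Appendices~\ref{app:random} and~\ref{app:n}.

\begin{lemma}[Typical instances]\label{lem:typical}
Let $\cE$ be the event that, for all $i$ and $j$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0.9\le\|u_j\|^2\le2$;
\item $\|G_{i,j}\|\le3\sqrt d$ and $\|W_j\|\le3$;
\item $|v^\top W_jv'|\le\eta\,(1+\ip{\be}{v})(1+\ip{\be}{v'})$ for all $v,v'\in\cC$.
\end{enumerate}
Then $\PP(\cE)\ge15/16$. There is a universal $C_0\ge1$ such that the following hold on $\cE$. Each $\nabla f_i$ is $C_0\sqrt n$-Lipschitz. The map $\nabla f$ is $C_0$-Lipschitz in both $\|\cdot\|$ and $\bn{\cdot}$. On $\cC^{T+1}$ we have $\bn{\nabla f}\le C_0$ and $|f|\le C_0T$.
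\end{lemma}

\begin{lemma}[The additive term]\label{lem:n}
If $\epsilon^2<L\Delta/4$, then solving class \textup{(B)} with $D=\sqrt{\Delta/L}$, or class \textup{(N)}, to accuracy $\epsilon$ takes more than $n/4$ calls, already for scalar $x$ and $y$.
\end{lemma}

\section{Lower bound under box constraints}\label{sec:box}

\begin{theorem}\label{thm:box}
Let $n\ge1$ and $L,\Delta,\epsilon>0$, with $\Lambda=L\Delta/\epsilon^2>4$. There are a side length $D$ and dimensions $d_x+d_y\le C\Lambda^2\log\Lambda$ such that every randomized algorithm that solves class \textup{(B)}, under \textup{(A.1)} and \textup{(A.2)}, to accuracy $\epsilon$ needs at least
\[
c\,\big(n+\sqrt n\,L\Delta/\epsilon^2\big)
\]
calls.
\end{theorem}

The proof has two parts. We first show that the last block of every approximate critical point is aligned. We then show that finding an aligned vector takes $\Omega(nT)$ calls.

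\subsection{Critical points contain the chain}

The following lemma needs a small residual only in each block separately. This extra strength is used in Section~\ref{sec:nonneg}.

\begin{lemma}[Propagation]\label{lem:prop}
Assume $\cE$. Let $z\in\cC^{T+1}$ and $r\in\nabla f(z)+N_{\cC^{T+1}}(z)$, with $\bn r\le\eta$. Then $\|z_j\|^2\le3$ and $\ip{u_j}{z_j}\ge1/2$ for every $j$. In particular, every vector within distance $\eta$ of $z_T$ is aligned.
\end{lemma}

\begin{proof}
Put $a_j=\ip{\be}{z_j}\ge0$ and $m_j=\ip{u_j}{z_j}\ge0$, with boundary values $a_{-1}=a_{T+1}=m_{T+1}=0$ and $m_{-1}=1$. Let $t_j=2+a_{j-1}+a_{j+1}$. The gradient in block $j$ is
\[
\nabla_jf(z)=4\eta t_j\,\be-\beta(m_{j-1}+m_{j+1})\,u_j-\omega_j,\qquad \omega_j:=W_jz_{j-1}+W_{j+1}^\top z_{j+1},
\]
where terms of $\omega_j$ with an index out of range are omitted. Lemma~\ref{lem:typical}(c) and the hypothesis on $r$ give
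\begin{align}
|\ip{\omega_j}{v}|&\le\eta t_j(1+\ip{\be}{v})&&(v\in\cC),\label{eq:noise}\\
\ip{\nabla_jf(z)}{w-z_j}&\ge-\eta\|w-z_j\|&&(w\in\cC).\label{eq:vi}
\end{align}

\emph{Step 1: every block has bounded mass.}
Let $v$ be the restriction of $z_j$ to the coordinates where $u_j$ vanishes, and let $\alpha=\ip{\be}{v}$. Then $\ip{u_j}{v}=0$, and $\|v\|\le\sqrt\alpha$ by \eqref{eq:mass}. Taking $w=z_j-v$ in \eqref{eq:vi} and using \eqref{eq:noise},
\[
4\eta t_j\alpha\le\eta t_j(1+\alpha)+\eta\sqrt\alpha\le2\eta t_j(1+\alpha).
\]
Hence $\alpha\le1$. It follows that $\|z_j\|^2\le a_j\le\|u_j\|^2+1\le3$ for all $j$, and so $t_j\le8$.

\emph{Step 2: each block fills the next.}
Suppose that $m_{j-1}\ge1/2$, which is true for $j=0$. Now let $v$ be the restriction of $u_j-z_j$ to the support of $u_j$. Then $v\in\cC$, $z_j+v\in\cC$, and
\[
\alpha:=\ip{\be}{v}=\ip{u_j}{v}=\|u_j\|^2-m_j\le2 .
\]
Take $w=z_j+v$ in \eqref{eq:vi}. Since $m_{j+1}\ge0$,
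\[
-2\eta\le\ip{\nabla_jf(z)}{v}\le32\eta\alpha-\tfrac\beta2\alpha+24\eta .
\]
This reads $0.068\,\alpha\le0.026$. So $\alpha<0.4$ and $m_j\ge0.9-\alpha>1/2$, which completes the induction.

The last assertion follows from $1/2-\sqrt2\,\eta>(\sqrt3+\eta)/4$.
\end{proof}

\subsection{The chain is discovered slowly}

We give the algorithm a stronger oracle. It is told $u_0$, and a call $(i,z)$ returns
\begin{equation}\label{eq:strong}
M_{i,j}z_{j-1}\quad\text{and}\quad M_{i,j}^\top z_j\qquad\text{for all }1\le j\le T .
\end{equation}
These vectors determine $f_i(z)$ and $\nabla f_i(z)$. Put
\[
\ell=\lceil\rho n\rceil,\qquad Q=(T-1)\ell\le nT .
\]
Consider a deterministic algorithm that makes $Q$ calls and returns a vector in $\R^d$. We regard this vector as block $T$ of an unanswered query number $Q+1$.

Let $X_j(q)$ be the span of the $j$th blocks of the first $q$ queries. Let $X_{i,j}(q)\subseteq X_j(q)$ be the span obtained from those queries that have index $i$. For $1\le j\le T$, the \emph{exposure} of $u_j$ after $q$ calls is
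\begin{equation}\label{eq:exposure}
S_j(q):=\theta^2\sum_{i=1}^n\Big(\|P_{X_{i,j-1}(q)}u_{j-1}\|^2+\|P_{X_{i,j+1}(q)}u_{j+1}\|^2\Big),
\end{equation}
with the second term omitted when $j=T$. The constant direction already has correlation about $\sqrt\rho$ with $u_j$. The next lemma says that the algorithm does little better until the exposure exceeds $k$.

\begin{lemma}[Small exposure]\label{lem:exposure}
With probability at least $15/16$, the following holds for all $1\le j\le T$ and $0\le q\le Q$:
\begin{equation}\label{eq:implication}
S_j(q)\le k\quad\Longrightarrow\quad\|P_{X_j(q+1)}u_j\|^2\le9\rho .
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, write $u=u_j$, and condition on all the other planted vectors. Let $q_*$ be the largest $q\le Q$ with $S_j(q)\le k$, and let $X=X_j(q_*+1)$. Exposures and spans increase with $q$, so it suffices to bound the probability that $\|P_Xu\|>3\sqrt\rho$. We will show that $X$ can be generated from one weak observation of $u$ and $2Q$ noisy scalars.

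\emph{Step 1: the new information in a call.}
Consider call number $q$, say $(i,z)$. For each $l$, let $v_l$ be the normalized component of $z_l$ orthogonal to $X_{i,l}(q-1)$. If this component vanishes, the corresponding products are already known and we skip them. For each link $l$, reveal $M_{i,l}z_{l-1}$ first and $M_{i,l}^\top z_l$ second. Given the earlier answers, this is equivalent to revealing $\Pi M_{i,l}v_{l-1}$ and then $\Pi'M_{i,l}^\top v_l$, where
\[
\Pi=I-P_{X_{i,l}(q-1)},\qquad\Pi'=I-P_{X_{i,l-1}(q)} .
\]
These are linear functionals of $M_{i,l}$ orthogonal to all those revealed before. Adaptively revealing linear functionals of a standard Gaussian vector leaves its orthogonal component standard Gaussian. So, conditionally on the planted vectors and the past, the two new vectors have the law of
\begin{equation}\label{eq:innov}
\Pi\big(\theta\ip{u_{l-1}}{v_{l-1}}\,u_l+g\big),\qquad
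\Pi'\big(\theta\ip{u_l}{v_l}\,u_{l-1}+g'\big),
\end{equation}
with fresh standard Gaussian vectors $g,g'$.

Only links $j$ and $j+1$ involve $u$. In each call they produce at most two vectors of each of the following kinds. Here $\Pi$ denotes a known projection, and ``known'' means determined by the past and the other planted vectors.
\begin{enumerate}[label=(\roman*)]
\item $\Pi(tu+g)$, where $t=\theta\ip{u_{j\pm1}}{v_{j\pm1}}$ is known. By Pythagoras' theorem, the sum of $t^2$ over the first $q$ calls equals $S_j(q)$.
\item $\ip{u}{v_j}h+\Pi g$, where $h=\theta\Pi u_{j\pm1}$ is known. The component orthogonal to $h$ is pure noise. This vector can therefore be generated from independent randomness and one scalar
\begin{equation}\label{eq:scalar}
\|h\|\ip{u}{v_j}+\zeta,\qquad\zeta\sim N(0,1).
\end{equation}
\end{enumerate}

\emph{Step 2: one observation generates all vectors of kind \textup{(i)}.}
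Give a simulator the vector $Y=\sqrt k\,u+g_0$, with $g_0$ standard Gaussian. The simulator maintains a reserve $Y'=\sqrt s\,u+g'$, initially $Y$. The invariant is that $g'$ is standard Gaussian conditionally on $u$ and on everything shown to the algorithm so far.

To serve a request with $t^2\le s$, write $t=\sqrt s\cos\varphi$ with $\varphi\in[0,\pi]$, draw a fresh standard Gaussian vector $g''$, and form
\[
Y'\cos\varphi+g''\sin\varphi=tu+g_1,\qquad
Y'\sin\varphi-g''\cos\varphi=\sqrt{s-t^2}\,u+g_2 .
\]
By rotation invariance, $g_1$ and $g_2$ are conditionally independent standard Gaussian vectors. The projection of the first vector answers the request, and the second vector becomes the reserve.

The simulator answers requests of kind (ii) by obtaining the scalar \eqref{eq:scalar}, and generates the other vectors in \eqref{eq:innov} itself. It stops when the next query would raise the exposure above $k$, or when that query has number $Q+1$. This produces $(u,X)$ with the correct joint law. Moreover,
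\[
X=X(Y,\omega,o),\qquad\dim X\le Q+1,
\]
where $\omega$ is the simulator's private randomness and $o\in\R^{2Q}$ lists the scalars \eqref{eq:scalar}, padded with pure noise if necessary.

\emph{Step 3: the observation $Y$ is weak.}
Each coordinate of $Y$ has the form $\xi+\zeta$, with $\xi$ Bernoulli$(\rho)$ and $\zeta$ standard Gaussian. The posterior probability $p$ that $\xi=1$ satisfies $p\le\frac{\rho}{1-\rho}\exp(\xi+\zeta-\frac12)$. Hence
\[
\E p^2=\E[\xi p]\le\frac{\rho^2}{1-\rho}\,\E\exp\big(\zeta+\tfrac12\big)\le3\rho^2 .
\]
Let $\mu=\E[u\mid Y]$. Then $k\|\mu\|^2$ is a sum of $d$ independent copies of $p^2\in[0,1]$. By Hoeffding's inequality,
\begin{equation}\label{eq:mean}
\PP\big(\|\mu\|>2\sqrt\rho\big)\le\exp(-2\rho^4d).
\end{equation}

\emph{Step 4: the scalars add little.}
Given $(Y,\omega)$, the coordinates of $u-\mu$ are independent and centered, and each lies in an interval of length $k^{-1/2}$. For a fixed unit vector $v$, Hoeffding's inequality bounds the conditional probability of $\ip{v}{u-\mu}>\sqrt\rho/2$ by $\exp(-\rho^2d/2)$. The unit sphere of a subspace of dimension at most $Q+1$ has a $\frac12$-net of size at most $5^{Q+1}$. Therefore, for every \emph{fixed} $o'\in\R^{2Q}$,
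\begin{equation}\label{eq:fixed}
\PP\big(\|P_{X(Y,\omega,o')}(u-\mu)\|>\sqrt\rho\big)\le5^{Q+1}\exp(-\rho^2d/2).
\end{equation}

By \eqref{eq:mass}, the signal in \eqref{eq:scalar} has absolute value at most $\theta/\rho\le\sqrt d/\rho$. So $o$ lies in the cube $\mathcal B=[-2\sqrt d/\rho,\,2\sqrt d/\rho]^{2Q}$, except with probability at most $4Q\exp(-d/2)$. Given $(u,Y,\omega)$, the density of $o$ is a product of unit-variance Gaussian densities, and is thus at most $1$. By Fubini's theorem and \eqref{eq:fixed},
\begin{align*}
\PP\big(\|P_X(u-\mu)\|>\sqrt\rho,\ o\in\mathcal B\big)
&\le\int_{\mathcal B}\PP\big(\|P_{X(Y,\omega,o')}(u-\mu)\|>\sqrt\rho\big)\,\mathrm do'\\
&\le\big(4\sqrt d/\rho\big)^{2Q}\,5^{Q+1}\exp(-\rho^2d/2).
\end{align*}

Since $\|P_Xu\|\le\|\mu\|+\|P_X(u-\mu)\|$, we conclude that
\[
\PP\big(\|P_Xu\|>3\sqrt\rho\big)\le\exp(-2\rho^4d)+4Q\exp(-d/2)+\big(4\sqrt d/\rho\big)^{2Q}5^{Q+1}\exp(-\rho^2d/2).
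\]
Recall that $Q\le nT$ and $d=\lceil C_\star nT\log(2nT)\rceil$. For $C_\star$ large, the right side is at most $1/(16T)$. A union bound over $j$ finishes the proof.
\end{proof}

By Lemma~\ref{lem:exposure}, small exposure implies small correlation. By \eqref{eq:exposure}, small correlation with both neighbors implies small exposure. Our choice of $\beta$ closes this loop with room for $\rho n$ further calls.

\begin{proposition}\label{prop:slow}
A randomized algorithm that makes at most $\rho n(T-1)$ calls to the oracle \eqref{eq:strong} returns an aligned vector with probability at most $1/8$.
\end{proposition}

\begin{proof}
Condition on the seed and pad the run to $Q=(T-1)\ell$ calls. With probability at least $7/8$, both $\cE$ and \eqref{eq:implication} hold. On this event we prove, by induction on $q$, that
\begin{equation}\label{eq:front}
S_j(q)\le k\qquad\text{whenever }1\le j\le T\text{ and }0\le q\le(j-1)\ell .
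\end{equation}
This is clear for $q=0$. Let $1\le q\le(j-1)\ell$, so that $j\ge2$.

If $j<T$, the induction hypothesis gives $S_{j+1}(q-1)\le k$. By \eqref{eq:implication}, $\|P_{X_{j+1}(q)}u_{j+1}\|^2\le9\rho$. Thus $u_{j+1}$ contributes at most $9\rho n\theta^2$ to \eqref{eq:exposure}.

For the other neighbor, put $q'=\min\{q,(j-2)\ell+1\}$. The induction hypothesis gives $S_{j-1}(q'-1)\le k$, so in the same way $u_{j-1}$ contributes at most $9\rho n\theta^2$ during the first $q'$ calls. There are $q-q'\le\ell-1\le\rho n$ further calls. Each changes one summand in \eqref{eq:exposure}, and so raises this contribution by at most $\theta^2\|u_{j-1}\|^2\le2\theta^2$. Altogether,
\[
S_j(q)\le20\rho n\theta^2=20\beta^2k<k .
\]
This proves \eqref{eq:front}.

In particular $S_T(Q)\le k$, so $\|P_{X_T(Q+1)}u_T\|\le3\sqrt\rho<1/4$. The output lies in $X_T(Q+1)$ and is therefore not aligned.
\end{proof}

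\begin{proof}[Proof of Theorem~\ref{thm:box}]
Let $L_0=C_0\sqrt n$ and $\epsilon_0=\eta/12$, and set
\[
\lambda=\frac{L_0\epsilon}{L\epsilon_0},\qquad
T=\Big\lfloor\frac{\epsilon_0^2\Lambda}{C_0L_0}\Big\rfloor .
\]
If $T<6/\rho$, then $\sqrt n\Lambda\le Cn$ and Lemma~\ref{lem:n} proves the theorem. Assume that $T\ge6/\rho$. Take
\[
F_i(z)=\frac{L\lambda^2}{L_0}\,f_i(z/\lambda)
\]
on the cube $\lambda\cC^{T+1}$, whose side length $D=\lambda k^{-1/2}$ is not random. On $\cE$, Lemma~\ref{lem:typical} gives (A.1). Since $f(0)=0$, it also bounds the initial gap by $C_0TL\lambda^2/L_0\le\Delta$. The dimension is $(T+1)d\le CnT^2\log(2nT)\le C\Lambda^2\log\Lambda$.

Suppose that an algorithm solves the class with $Q'$ calls. Append $2n$ calls to compute $\hat z^+$. With probability at least $\frac34\cdot\frac{15}{16}$, the event $\cE$ holds and the algorithm succeeds. In that case $\dist(0,\partial\Phi(\hat z^+))\le3\epsilon$ by Lemma~\ref{lem:sub}. The rescaling multiplies subgradients by $L\lambda/L_0=\epsilon/\epsilon_0$. Hence $\hat z^+/\lambda$ has a residual of norm at most $3\epsilon_0=\eta/4$ for the unscaled problem, and its last block is aligned by Lemma~\ref{lem:prop}.

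Proposition~\ref{prop:slow} now gives $Q'+2n>\rho n(T-1)$. Since $\rho T\ge6$,
\[
Q'\ge\rho nT/2\ge c\,(n+\sqrt n\Lambda).\qedhere
\]
\end{proof}

\begin{remark}
The Hessian of each $F_i$ is constant, and $\Phi$ is semi-algebraic. So neither bounds on higher derivatives nor semi-algebraicity can improve \eqref{eq:upper} uniformly in the dimension. This is consistent with convergence rates derived from the Kurdyka--\L ojasiewicz property, whose constants depend on the instance.
\end{remark}

\section{Lower bounds under non-negativity constraints}\label{sec:nonneg}

The upper bounds on the coordinates can be replaced by penalized slack variables. Let $K=10C_0^2/\eta$ and $\bar\be=(\be,\dots,\be)\in(\R^d)^{T+1}$. For $w=(z,s)\in\R^N$, where $N=2(T+1)d$, define
\[
\psi_i(w)=f_i(z)+\frac K2\|z+s-\bar\be\|^2,\qquad\psi=\frac1n\sum_{i=1}^n\psi_i .
\]
Write $\nabla\psi_i(w)=H_iw-b$ and $\nabla\psi(w)=Hw-b$. The vector $b$ does not depend on $i$ and is determined by $u_0$. One call to \eqref{eq:strong} determines $\psi_i(w)$ and $H_iw$.

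For $w\ge0$ we have $\|z+s\|^2\ge\|w\|^2$. On $\cE$, Lemma~\ref{lem:typical} therefore gives
\begin{equation}\label{eq:H}
\|H_i\|\le C_0\sqrt n+2K,\quad\|H\|\le3K,\quad\|b\|\le C\sqrt T,\quad
w^\top Hw\ge\tfrac K2\|w\|^2\ \ (w\ge0).
\end{equation}

\begin{lemma}[Propagation on the orthant]\label{lem:orthant}
Assume $\cE$. Let $w=(z,s)\ge0$ and $r\in\nabla\psi(w)+N_{\R^N_+}(w)$. Then $\bn w\le C(1+\bn r)$. If moreover $\bn r\le\eta/4$, then $z_T$ is aligned.
\end{lemma}

\begin{proof}
Write $r=(r^z,r^s)$. There are $g,g'\ge0$ with $\ip gz=\ip{g'}s=0$ such that
\[
r^z=\nabla f(z)+K(z+s-\bar\be)-g,\qquad r^s=K(z+s-\bar\be)-g' .
\]
Put $t=g-g'=\nabla f(z)-r^z+r^s$. In this proof the subscript $l$ denotes a scalar coordinate. Define $p\in\cC^{T+1}$ by $p_l=k^{-1/2}$ if $t_l<0$, and $p_l=\min\{z_l,k^{-1/2}\}$ otherwise. If $t_l>0$, then $g_l>0$ and so $p_l=z_l=0$. Thus $-t\in N_{\cC^{T+1}}(p)$.

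We claim that
\begin{equation}\label{eq:zp}
K|z_l-p_l|\le|t_l|+|r^s_l| .
\end{equation}
If $z_l>p_l$, then $p_l=k^{-1/2}$ and $g_l=0$. So $g'_l=|t_l|$ and $K(z_l-p_l)\le g'_l+r^s_l$. If $z_l<p_l$, then $t_l<0$. So $g'_l>0$, $s_l=0$, and $K(p_l-z_l)=-g'_l-r^s_l\le|r^s_l|$. This proves \eqref{eq:zp}.

By \eqref{eq:zp} and Lemma~\ref{lem:typical},
\[
K\bn{z-p}\le\bn{\nabla f(z)}+3\bn r\le C_0+C_0\bn{z-p}+3\bn r,
\]
and hence
\begin{equation}\label{eq:zp2}
\bn{z-p}\le2(C_0+3\bn r)/K .
\end{equation}
Wherever $s_l>0$ we have $g'_l=0$, and therefore $s_l\le k^{-1/2}+|r^s_l|/K$. Together with \eqref{eq:mass} and \eqref{eq:zp2}, this proves the first assertion.

If $\bn r\le\eta/4$, then \eqref{eq:zp2} gives $\bn{z-p}\le\eta/(2C_0)$. The vector
\[
\nabla f(p)-t=\nabla f(p)-\nabla f(z)+r^z-r^s
\]
lies in $\nabla f(p)+N_{\cC^{T+1}}(p)$ and has block norm at most $\eta$. Lemma~\ref{lem:prop} applies to $p$, and the last block of $z$ is within distance $\eta$ of the last block of $p$.
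\end{proof}

\begin{theorem}\label{thm:orthant}
Let $n\ge1$ and $\Lambda=L\Delta/\epsilon^2>4$. In some dimension at most $C\Lambda^2\log\Lambda$, every randomized algorithm that solves class \textup{(N)}, under \textup{(A.1)} and \textup{(A.2)}, to accuracy $\epsilon$ needs at least $c\,(n+\sqrt nL\Delta/\epsilon^2)$ calls.
\end{theorem}

\begin{proof}
By \eqref{eq:H}, on $\cE$ and for $w\ge0$,
\[
\psi(w)-\psi(0)\ge\tfrac K4\|w\|^2-\|b\|\|w\|\ge-\|b\|^2/K .
\]
So there is a universal $C_1$ such that $\|H_i\|\le C_1\sqrt n$ and the initial gap is at most $C_1T$. Repeat the proof of Theorem~\ref{thm:box} with $\psi_i$, $C_1$ and Lemma~\ref{lem:orthant} in place of $f_i$, $C_0$ and Lemma~\ref{lem:prop}. The residual obtained there has norm at most $\eta/4$, as required.
\end{proof}

Finally, we turn to matrix factorization, the first application in \cite{spring}. At rank one and without a sparsity constraint, minimizing $\|A-XY\|_F^2$ over $X,Y\ge0$ is equivalent, after normalizing the factors, to
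\begin{equation}\label{eq:nmf}
\min_{x,y\in\mathcal S}\ -x^\top Ay,\qquad\mathcal S=\{x\ge0:\|x\|\le1\},\qquad A=\frac1n\sum_{i=1}^nA_i .
\end{equation}
This is problem \eqref{eq:problem} with $F_i(x,y)=-x^\top A_iy$. The origin is always critical, so a lower bound needs a condition on the objective value. We assume that $A_{11}=1$. The starting pair $x=y=(1,0,\dots,0)$ then has $x^\top Ay=1$, and we ask only that the output be nearly as good.

\begin{theorem}[Rank-one factorization]\label{thm:nmf}
There is a universal $c>0$ with the following property. Let $n\ge1$ and $0<\epsilon\le c$. Consider \eqref{eq:nmf} for symmetric matrices, with entries of either sign, such that
\[
\|A_i\|\le2\sqrt n,\qquad0\preceq A\preceq2I,\qquad A_{11}=1 .
\]
In some dimension $\cO(n\epsilon^{-4}\log(n/\epsilon))$, a randomized algorithm needs at least $cn/\epsilon^2$ calls to return, with probability at least $3/4$ on every instance, $x,y\in\mathcal S$ and $\gamma_1,\gamma_2\in(0,1/2]$ with
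\[
x^\top Ay\ge1-c\qquad\text{and}\qquad\|\cG_{\gamma_1,\gamma_2}(x,y)\|\le\epsilon .
\]
PALM achieves this with $\cO(n/\epsilon^2)$ calls in every dimension.
\end{theorem}

\begin{proof}
The loss is linear in each block. By the variational inequality for projections, a PALM step from a feasible point decreases it by at least $\min\{\gamma_1,\gamma_2\}\|\cG_{\gamma_1,\gamma_2}\|^2$. The gap at the starting pair is at most $1$, so taking $\gamma_1=\gamma_2=1/2$ proves the last assertion.

For the lower bound, let $\delta\in(0,1)$ be a small universal constant. The constants $C$ below do not depend on $\delta$. Put
\[
T=\Big\lfloor\frac{\delta^4}{9\epsilon^2}\Big\rfloor,\qquad\tau=\frac{\delta}{\sqrt T},\qquad\nu=\frac1{4K},\qquad
A_i=\begin{pmatrix}1&\nu\tau b^\top\\ \nu\tau b&I-\nu H_i\end{pmatrix}.
\]
We take $c\le\delta^2$ small enough that $T\ge6/\rho$. Note that $3\epsilon\le\delta\tau\le\delta^2$, and that the dimension $N+1$ is as claimed. Assume $\cE$. Then $\tau\|b\|\le C\delta$, and \eqref{eq:H} shows that the matrices satisfy the hypotheses when $\delta$ is small.

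Apply one PALM step to a successful output, and call the result $(x,y)$. This step does not increase the loss. By Lemma~\ref{lem:sub}, applied with Lipschitz constant $2$,
\begin{equation}\label{eq:good}
x^\top Ay\ge1-\delta^2,\qquad\dist(0,\partial\Phi(x,y))\le\delta\tau .
\end{equation}
Write $x=(\alpha,v)$ and $y=(\alpha',v')$, with $\alpha,\alpha'\in\R$. We show that a fixed block of $v$ is aligned.

\emph{Step 1: the first coordinates dominate.}
Since $v\ge0$, \eqref{eq:H} gives
\[
x^\top Ax\le\|x\|^2+C\delta\|v\|-\tfrac18\|v\|^2\le\|x\|^2+C\delta^2-\tfrac1{16}\|v\|^2,
\]
and likewise for $y$. As $A\succeq0$, we have $2x^\top Ay\le x^\top Ax+y^\top Ay$. With \eqref{eq:good}, this yields
\[
(1-\|x\|^2)+(1-\|y\|^2)+\tfrac1{16}\big(\|v\|^2+\|v'\|^2\big)\le C\delta^2 .
\]
Hence $\|v\|,\|v'\|\le C\delta$ and $1-C\delta^2\le\alpha,\alpha'\le1$.

\emph{Step 2: the two factors nearly agree.}
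The normal cone of $\mathcal S$ is the sum of the normal cones of the ball and the orthant. So \eqref{eq:good} gives
\begin{equation}\label{eq:kkt}
Ay+r=\sigma x-g,\qquad Ax+r'=\sigma'y-g',\qquad\|r\|,\|r'\|\le\delta\tau .
\end{equation}
Here $g\ge0$, $\ip gx=0$, $\sigma\ge0$ and $\sigma(1-\|x\|)=0$, and the same holds for $g',\sigma',y$. Since $\alpha>0$, the first coordinate of the first equation reads $\sigma\alpha=\alpha'+\nu\tau\ip b{v'}+r_1$. Thus $|\sigma-1|\le C\delta^2$, and similarly $|\sigma'-1|\le C\delta^2$. For small $\delta$, it follows that $\sigma,\sigma'\ge1/2$ and $\|x\|=\|y\|=1$. Consequently,
\[
\ip{Ay+r}{x-y}=\sigma(1-\ip xy)+\ip gy\ge\tfrac14\|x-y\|^2 .
\]
Adding the symmetric inequality and using $A\succeq0$, we get
\[
\tfrac12\|x-y\|^2\le\ip{r-r'}{x-y}-(x-y)^\top A(x-y)\le2\delta\tau\|x-y\| .
\]
So $\|x-y\|\le4\delta\tau$, and \eqref{eq:kkt} becomes $Ax+r''=\sigma x-g$ with $\|r''\|\le9\delta\tau$.

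\emph{Step 3: rescaling to the orthant problem.}
Let $w=v/(\tau\alpha)\ge0$. Let $\tilde g$ and $\tilde r$ consist of the last $N$ coordinates of $g$ and $r''$. The last $N$ coordinates of $Ax$ are $v-\nu\tau\alpha\nabla\psi(w)$. Therefore
\[
\hat r:=\frac{1-\sigma}{\nu}\,w+\frac{\tilde r}{\nu\tau\alpha}
=\nabla\psi(w)-\frac{\tilde g}{\nu\tau\alpha}\ \in\ \nabla\psi(w)+N_{\R^N_+}(w).
\]
The first expression and the first assertion of Lemma~\ref{lem:orthant} give
\[
\bn{\hat r}\le C\delta\,(1+\bn w)\le C\delta\,(1+\bn{\hat r}).
\]
For small $\delta$, this implies $\bn{\hat r}\le\eta/4$. By the second assertion of that lemma, the block $z_T$ of $w$ is aligned. So is the corresponding block of $v$.

A call for problem \eqref{eq:nmf} can be answered with two calls to \eqref{eq:strong}. An algorithm with $Q'$ calls therefore yields an aligned vector after $2(Q'+2n)$ such calls, with probability at least $\frac34\cdot\frac{15}{16}$. Proposition~\ref{prop:slow} gives $2(Q'+2n)>\rho n(T-1)$. Since $\rho T\ge6$, we obtain $Q'\ge\rho nT/12$, which is at least $cn/\epsilon^2$ for $c$ small enough.
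\end{proof}

\section{Conclusion}

In polynomial dimension, a bilinear finite sum on a known cube requires $\Omega(n+\sqrt nL\Delta/\epsilon^2)$ component gradients, and so does a quadratic finite sum on the non-negative orthant. The complexity stated for SPRING-SARAH therefore cannot be improved on these classes by inertia, Hessian-vector products or any other randomized first-order scheme. The exponent of $\epsilon$ is also optimal for normalized rank-one non-negative factorization of signed matrices, among methods that do not lose objective value.

These are worst-case statements in the Euclidean norm, and we have not optimized the constants, which are very small. They do not cover factorization of entrywise non-negative data, or sparse PCA with only an $\ell_1$ penalty. Whether those problems admit faster methods remains open.

\appendix

\section{Random Matrix Bounds}\label{app:random}

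\begin{proof}[Proof of Lemma~\ref{lem:typical}]
The variable $k\|u_j\|^2$ is binomial with mean $k=\rho d$. By Hoeffding's inequality, (a) fails for a given $j$ with probability at most $2\exp(-cd)$.

A $d\times d$ standard Gaussian matrix $G$ satisfies $\PP(\|G\|>2\sqrt d+t)\le\exp(-t^2/2)$ for $t\ge0$ \cite{ds}. So each bound in (b) fails with probability at most $\exp(-d/2)$.

For (c), note that $\eta(1+\ip\be v)(1+\ip\be{v'})\pm v^\top W_jv'$ is affine in each of $v$ and $v'$. It therefore suffices to consider vertices of $\cC$. Let $v,v'$ be vertices with supports $S,S'$, and put $a=\ip\be v=\|v\|^2=|S|/k$ and $a'=|S'|/k$. The variable $v^\top W_jv'$ is centered Gaussian with variance $aa'/d\le(1+a)(1+a')/d$. Hence (c) fails for this pair with probability at most
\[
2\exp\Big(-\frac{\eta^2d}{2}(1+a+a')\Big)=2\exp\Big(-\frac{\eta^2d}2-\frac{8(|S|+|S'|)}{\eta^2}\Big).
\]
Sum over $S$ and $S'$, and use $\exp(-8/\eta^2)\le\eta^2/8$. The failure probability for a given $j$ is at most
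\[
2\exp(-\eta^2d/2)\big(1+\exp(-8/\eta^2)\big)^{2d}\le2\exp(-\eta^2d/4).
\]
Altogether $\PP(\cE^c)\le CnT\exp(-cd)\le1/16$ when $C_\star$ is large.

The Hessians of $f_i$ and $f$ are block tridiagonal with zero diagonal blocks. On $\cE$, their blocks have norm at most $4\eta/\rho+2\beta+3\sqrt n$ and $4\eta/\rho+2\beta+3$, respectively. The operator norm of such a matrix, for either $\|\cdot\|$ or $\bn\cdot$, is at most twice the largest norm of a block. This gives the Lipschitz bounds. The bounds on $\cC^{T+1}$ follow from \eqref{eq:fi}, because every block of a feasible point has norm at most $\rho^{-1/2}$.
\end{proof}

\section{The Additive Term}\label{app:n}

\begin{proof}[Proof of Lemma~\ref{lem:n}]
We use the standard hidden-index argument. Let $\mu=\sqrt{L\Delta}>2\epsilon$. Choose $i_*$ uniformly from $\{1,\dots,n\}$, and independently choose $a$ uniformly from the two values given below. The losses do not depend on $y$.

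For class (B), let $a\in\{-\mu,\mu\}$ and $F_i=n\,\mathbf 1_{\{i=i_*\}}\,ax$. The initial gap is at most $\mu D=\Delta$. If $x\ge D/2$ and $a=\mu$, or if $x\le D/2$ and $a=-\mu$, then
\[
|x-x^+|/\gamma_1\ge\min\{\mu,LD/2\}=\mu/2 .
\]

For class (N), let $a\in\{0,\mu\}$ and $F_i=\frac L2x^2-n\,\mathbf 1_{\{i=i_*\}}\,ax$. The initial gap is at most $\Delta/2$. For every real $x$ we have $|x-x^+|/\gamma_1\ge|Lx-a|$, which is at least $\mu/2$ for one of the two values of $a$.

In both classes, every output therefore fails for at least one value of $a$. Fix the seed of an algorithm with at most $n/4$ calls, and run it with the term involving $i_*$ deleted. With probability at least $3/4$, this run never queries $i_*$. It then coincides with the true run, and its output is independent of $a$. The algorithm thus fails with probability at least $3/8>1/4$.
\end{proof}

\end{document}
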